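# Limiting the Levels of Proportional Symbol Maps: Constructions and Tight Bounds

Claude

*Autonomous unpublished manuscript*

A stacking drawing of a proportional symbol map assigns opaque disks to levels, and the max-total problem asks for the drawing with the greatest visible border length. The level-based integer programming model of Kunigami, de Rezende, de Souza, and Yunes uses one level per vertex of a longest path in the overlap graph. We study how far this number can be reduced when a small loss is acceptable. For maps whose overlap graph has clique number at most ω, with ω ≥ 5 fixed, we prove that the worst-case relative loss with k levels is Θ(log log k / log k). Thus $(1/\varepsilon)^{\Theta(1/\varepsilon)}$ levels are necessary and sufficient to guarantee a fraction 1 − ε of the optimum. If the ratio between radii is also bounded by a fixed Δ ≥ 10, the loss drops to $\Theta(1/\sqrt{k})$. We also show that, for fixed ε and arbitrary radii, a number of levels polynomial in ω suffices.

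*Keywords:* computational geometry; integer programming; symbol maps; lower bounds; depth reduction

## 1. Introduction

A proportional symbol map displays a quantity measured at several places by drawing a disk of corresponding size at each place. Readers infer the sizes from the borders they can see, so the order in which overlapping disks are stacked matters. Cabello et al. (2010) formalized the task of maximizing the total visible border length, known as the *max-total* problem.

Kunigami et al. (2014) gave two integer linear programming (ILP) models for this problem. The first assigns disks to levels, and its size grows with the number of levels. Their Proposition 1 shows that m levels suffice, where m is the number of vertices on a longest path in the overlap graph. They also observe that m cannot be replaced by the clique number, because a chain of disks may need one level per disk.

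A chain, however, is only an obstacle to exact optimality. Cutting it at regular intervals gives a drawing with k levels and relative loss O(1/k). This suggests that maps with small cliques might be drawn almost optimally with few levels. We show that the true convergence is exponentially slower, and we determine its rate.

Our contributions are:

(i) maps with clique number 5 on which every drawing with k levels loses a fraction Ω(log log k / log k) of the optimum;

(ii) a decomposition technique that gives a matching upper bound for every fixed clique number;

(iii) a proof that $(\omega/\varepsilon)^{O(1/\varepsilon^2)}$ levels limit the loss to ε ≤ 1/2 on all maps with clique number ω; and

(iv) the tight rate $\Theta(1/\sqrt{k})$ under fixed bounds ω ≥ 3 on the clique number and Δ ≥ 10 on the ratio between radii.

We know of no earlier estimate of this loss. Nivasch et al. (2014) bound the visible border of unit disks, including disks of bounded overlap, but do not restrict the levels. Our question is a geometric relative of depth reduction in acyclic digraphs (Erdős et al. 1975, Valiant 1977). Here, neither the digraph nor its weights can be chosen freely, since both must arise from circular arcs.

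The closest work in technique is that of Dvořák and Sereni (2020). They prove that deleting an ε fraction of the vertex weight of a planar graph can reduce its treedepth to $O(\varepsilon^{-3}\log(1/\varepsilon))$, and that $\Omega(\varepsilon^{-2}\log(1/\varepsilon))$ can be unavoidable. Treedepth d bounds path lengths by $2^d$. Even for planar graphs, therefore, that route does not reach our exponent $\varepsilon^{-1}\log(1/\varepsilon)$.

We borrow from them the device of giving each generation of a tree the same total weight, as well as the layering argument in Proposition 7. Random grids and periodic deletions come from the shifting technique (Hochbaum and Maass 1985, Baker 1994, Erlebach et al. 2005).

Terminology is fixed in §2 and the model in §3. The constructions appear in §4, the upper bounds in §5, and the resulting rates in §6. Open questions follow in §7. All proofs are in the supplement after the references.

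## 2. Problem Description and Terminology

Let S be a finite nonempty set of distinct closed disks. Disk x has radius $r_x$ and border ∂x, and W is the total length of all borders. The graph $G_S$ joins overlapping disks. Throughout, ω is an upper bound on its clique number, so no point is interior to more than ω disks. Our results hold whether or not tangent disks are considered to overlap.

A *stacking order* is a linear order of S from bottom to top. A point of ∂x is *hidden* if it is interior to a disk above x, and *visible* otherwise. The largest visible length over all orders is OPT.

**Proposition 1.** *(i) At most $\omega(D+4\rho)^2/(\pi\rho^2)$ disks of radius at least ρ meet a square of side D. (ii) The disks can be colored with 12ω colors so that intersecting disks receive different colors. (iii) OPT ≥ W/ω.*

## 3. The ILP Model with k Levels

Let $M_1(k)$ be model (1)–(7) of Kunigami et al. (2014) with m replaced by k. A solution assigns some or all disks to levels 1, …, k, with overlapping disks on different levels. An arc can be *counted* in the objective precisely when it lies on an assigned disk and is interior to no disk of a higher level.

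Let $\mathrm{OPT}_k$ be the optimal value of $M_1(k)$, and define

$$\Lambda(k,\omega)=\sup_S\left(1-\frac{\mathrm{OPT}_k}{\mathrm{OPT}}\right),$$

where S ranges over all instances with clique number at most ω. Define Λ(k, ω, Δ) in the same way, over those instances whose largest radius is at most Δ times the smallest.

Our lower bounds allow unassigned disks, and our upper bounds assign every disk. The results therefore also hold if all disks must be drawn.

## 4. Lower Bounds

### 4.1. Bundles and Connectors

A *bundle* is a set of two or three distinct concentric disks. A small disk, called a *connector*, can make it profitable to put one bundle below another. It lies mostly inside the first bundle and barely enters the second.

Let P be the disk of radius 0.1 centered at (0.92, 0). Given a bundle Z, let Γ(P, Z) consist of the part of ∂P inside the largest disk of Z and the parts of the borders of Z inside P. A *reference order* stacks Z with larger disks lower and puts P at a specified end.

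**Proposition 2.** *(i) Suppose the disks of Z are sufficiently close to the unit disk centered at the origin. Every order in which P is not on top hides at least 1/20 more of Γ(P, Z) than the reference order with P on top.*

*(ii) Suppose that, near P, the disks of Z are all sufficiently close to the unit disk centered at (2.01, 0), or all sufficiently close to the half-plane with first coordinate at least 1.01. Then the same statement holds with "at the bottom" in place of "on top."*

### 4.2. A Recursive Family

Take a rooted tree with generations 0, …, N, in which every nonleaf has N ordered children. We call its vertices *units*. A unit u of generation g has a radius $r_u=N^{-g}$, a center $c_u$, and a direction $e_u$. The center and direction of the root are arbitrary.

Unit u owns a bundle $A_u\supset B_u\supset C_u$ centered at $c_u$, with radii

$$r_u,\qquad r_u\left(1-\frac{0.51}{N}\right),\qquad r_u\left(1-\frac{0.51}{N}-\frac1{N^2}\right).$$

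If v is the ith child of u, the unit vector $e_v$ is obtained by turning $e_u$ clockwise through the angle $2.01\,(i-(N+1)/2)/N$, and

$$c_v=c_u+(r_u+r_v/2)\,e_v.$$

The *frame* of v is the positively oriented coordinate system with origin $c_v$, unit length $r_v$, and upward direction $e_v$. In this frame, a nonroot unit v also owns:

- a connector $Q_v$ of radius 0.1 centered at (0, −0.92);
- a connector $P_v$ of radius 0.1 centered at (0.92, 0), provided v has a next sibling $v^+$.

Let $S_N$ be the set of all these disks. The construction rewards placing the children of u one after another, above $A_u$ and below $B_u$. The number of levels needed then multiplies from one generation to the next, while each generation contributes about the same border length.

**Proposition 3.** *For all sufficiently large N, the instance $S_N$ has clique number 5. If $k\le\frac12(N/2)^N$, then*

$$\mathrm{OPT}_k\le\left(1-\frac1{2000N}\right)\mathrm{OPT}.$$

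### 4.3. Disks of Comparable Size

**Proposition 4.** *For every positive multiple N of 8, there is an instance with clique number 3 and all radii in [0.1, 1] such that, if $k\le N^2/2$, then*

$$\mathrm{OPT}_k\le\left(1-\frac1{2240N}\right)\mathrm{OPT}.$$

## 5. Decomposition Techniques and Upper Bounds

Fix an optimal stacking order. To compress it, we *discard* some disks and *release* some border points. The *cost* is the visible length that is released or lies on discarded disks.

The *precedence digraph* has the surviving disks as vertices. It has an arc y → x whenever a visible, unreleased point of ∂x is interior to y. Its arcs point upward in the fixed order, so it is acyclic.

**Proposition 5.** *If every directed path of the precedence digraph has at most h vertices, then $M_1(12\omega(h+1))$ has a solution that assigns all disks and whose value is at least OPT minus the cost.*

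The next decomposition is our main tool. Its property (iii) lets the disks of a node pay for moving their entire subtree above everything that surrounds it.

**Proposition 6.** *Let 0 < η ≤ 1/4. There is a random procedure that discards each disk with probability at most 64η and partitions the other disks into the nodes of a rooted forest. Each node ν has an axis-parallel box, with longer side $D_\nu$, such that:*

*(i) The box of ν contains the disks of ν and the boxes of its children. Two boxes are disjoint unless one node is an ancestor of the other.*

*(ii) Every disk of ν has radius at least $\eta^2D_\nu$, and every child ν′ has $D_{\nu'}\le\eta D_\nu$.*

*(iii) The diameters of the disks of ν sum to at least $D_\nu/4$.*

We also need the following version of a known layering argument for chordal graphs (see Dvořák and Sereni 2020).

**Proposition 7.** *Suppose every vertex of an acyclic digraph has at most t in-neighbors, and these are pairwise adjacent. For every integer a ≥ 2, one can delete a random set, containing each vertex with probability at most t/a, so that every remaining directed path has at most $a^t$ vertices.*

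**Proposition 8.** *For 0 < ε ≤ 1/2, we have Λ(k, ω) ≤ ε for some $k=(\omega/\varepsilon)^{O(\omega^2/\varepsilon)}$.*

A different decomposition removes ω from the exponent, at the price of a worse dependence on ε.

**Proposition 9.** *For 0 < ε ≤ 1/2, we have Λ(k, ω) ≤ ε for some $k=(\omega/\varepsilon)^{O(1/\varepsilon^2)}$.*

The implied constants in Propositions 8 and 9 are absolute.

## 6. Tight Rates

**Proposition 10.** *As k → ∞:*

*(i) For every fixed ω ≥ 5,* $\;\Lambda(k,\omega)=\Theta(\log\log k/\log k)$.

*(ii) For every fixed ω ≥ 3 and Δ ≥ 10,* $\;\Lambda(k,\omega,\Delta)=\Theta(1/\sqrt k)$.

## 7. Conclusions

Once a loss ε is accepted, the longest-path bound can be replaced by one that depends only on ε and the clique number. For fixed ω ≥ 5, the best such bound is $(1/\varepsilon)^{\Theta(1/\varepsilon)}$. This growth is caused by symbols of very different sizes, since $O(1/\varepsilon^2)$ levels suffice when the ratio between radii is also bounded. These are worst-case statements, and we have not optimized their constants.

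We have not determined the rate for arbitrary radii when 2 ≤ ω ≤ 4. It also remains open whether the exponent $1/\varepsilon^2$ in Proposition 9 is needed when ω grows with 1/ε.

# Supplement: Proofs

## A.1. Preliminaries

A *random grid* of spacing s is a square grid with a uniformly random shift. Its lines meet a given disk of radius r with probability at most 4r/s.

**Proof of Proposition 1.** (i) Each disk in question contains a disk of radius ρ that meets the square. These smaller disks lie in a square of side D + 4ρ, and their interiors cover no point more than ω times. Comparing areas gives the bound.

(ii) Apply (i) with $\rho=r_x$ to the square circumscribed about x. Fewer than 12ω disks at least as large as x meet x. Color greedily by decreasing radius.

(iii) A border point is interior to at most ω − 1 other disks. In a uniformly random order, it is therefore visible with probability at least 1/ω. □

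## A.2. Lower Bounds

**Proof of Proposition 2.** Let j ∈ {2, 3} be the size of Z. In each limiting position, let α be the length of ∂P inside the limiting region, and χ the length of that region's border inside P. The law of cosines gives the following values, to three decimals.

| Limiting region | α | χ |
|---|---|---|
| Unit disk at the origin | 0.493 | 0.125 |
| Unit disk at (2.01, 0) | 0.086 | 0.084 |
| Half-plane | 0.090 | 0.087 |

All crossings are transversal, so the lengths vary continuously. It suffices to find margins greater than 0.05 in the limit.

(i) The reference order hides jχ < 0.38. If P is below some disk of Z, at least α > 0.49 is hidden.

(ii) The reference order hides α < 0.1. If P is on top, at least 2χ > 0.16 is hidden. If P is between two disks of Z, at least α + χ is hidden, and χ > 0.08. □

**Proof of Proposition 3.**

*Step 1: The overlapping pairs.* The *family* of a unit consists of the disks owned by it and by its descendants. For large N, induction from the leaves shows that the family of v lies within distance $1.03r_v$ of $c_v$.

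Consequently, in the frame of v, the disks of its proper descendants lie within 2/N of the arc of the unit circle that extends 1.005 radians to either side of (0, 1). This arc has height at least cos 1.005 > 0.53.

Let u be the parent of v. As N → ∞, the following limits hold in the frame of v, uniformly in v.

- The bundle of v tends to the unit disk at the origin.
- $A_u$ tends to the half-plane of heights at most −0.5.
- $B_u$ and $C_u$ tend to the half-plane of heights at most −1.01.
- The frames of the adjacent siblings tend to the translates of this frame by (±2.01, 0).

The centers of nonadjacent siblings are at distance more than 4, so their families are disjoint.

For large N, then, the disks of proper descendants of v miss $P_v$, $Q_v$, the bundle of u, and the families of the siblings of v. By induction from the root, they miss every disk outside the family of v. The overlapping pairs are therefore exactly these:

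- two disks of the same bundle;
- $A_u$ with the disks of the bundle of v, and with $Q_v$, which lies in its interior;
- $Q_v$ with the disks of the bundle of v, and with $B_u$ and $C_u$;
- $P_v$ with the disks of the bundles of v and $v^+$.

The largest cliques are the sets $\{A_u,A_v,B_v,C_v,Q_v\}$, so the clique number is 5.

*Step 2: Local tests.* Define a list σ(u), read from bottom to top. It begins with $A_u$. For each child v in turn, it continues with σ(v), $Q_v$, and $P_v$ if present. It ends with $B_u$ and $C_u$. Let σ be the list of the root, and let H be the length hidden by σ. Then OPT ≥ W − H.

Now fix a solution of $M_1(k)$. Extend its levels to a stacking order, with the unassigned disks at the bottom. No arc hidden in this order is counted by the solution.

Each unit v has the following *tests*, each consisting of a set of arcs and a requirement. A test is omitted if it mentions a disk that does not exist. Write $Z_v$ for the bundle of v.

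| Test | Arcs | Requirement |
|---|---|---|
| 1 | Borders of $Z_v$ at heights in (−0.4, −0.2) in the frame of v | $A_v,B_v,C_v$ are assigned, at increasing levels |
| 2 | $\partial A_u\cap A_v$, and the borders of $Z_v$ in $A_u\setminus Q_v$ | $A_u$ is below all of $Z_v$ |
| 3 | $\Gamma(Q_v,Z_v)$ | $Q_v$ is above all of $Z_v$ |
| 4 | $\Gamma(Q_v,\{B_u,C_u\})$ | $Q_v$ is below $B_u$ and $C_u$ |
| 5 | $\Gamma(P_v,Z_v)$ | $P_v$ is above all of $Z_v$ |
| 6 | $\Gamma(P_v,Z_{v^+})$ | $P_v$ is below all of $Z_{v^+}$ |

By Step 1, the arc sets of all tests are pairwise disjoint, apart from endpoints. The order σ hides exactly the arcs $\partial A_u\cap A_v$, $\partial Q_v\cap B_u$, and $\partial P_v\cap A_{v^+}$, together with the borders of $Z_v$ inside $Q_v$ or $P_v$. Each of these arcs belongs to a test, and it is hidden whenever the requirement of that test holds.

If a test of v fails, the uncounted length among its arcs exceeds the length that σ hides there by at least $r_v/20$. We check this in units of $r_v$.

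- In Test 1, σ hides nothing. On failure, some disk is unassigned or lies below a disk containing it. Its test arcs, of length at least 0.4, are not counted.
- In Test 2, σ hides a length tending to $\sqrt3<1.74$. On failure, some disk of $Z_v$ lies below $A_u$. Its test arcs are then hidden, and their length tends to $2\pi/3-\chi>1.96$, where χ ≈ 0.125.
- Tests 3–6 are covered by Proposition 2, because additional disks can only hide more.

Call v *bad* if one of its tests fails, and *good* otherwise. Put $\beta=\sum_{v\text{ bad}}r_v$. The value of the solution is at most

$$W-H-\beta/20\le \mathrm{OPT}-\beta/20. \tag{1}$$

*Step 3: Few bad units force many levels.* Suppose β < 1/4. Then the root, whose radius is 1, is good. For a good unit u, let s(u) ≥ 1 be the level of $C_u$ minus the level of $A_u$.

If $v_1,\dots,v_j$ are consecutive good children of a good unit u, the tests force the order

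$$A_u<A_{v_1}<C_{v_1}<P_{v_1}<A_{v_2}<\dots<C_{v_j}<Q_{v_j}<C_u.$$

Hence $s(u)\ge s(v_1)+\dots+s(v_j)$. If u has b(u) bad children, its good children form at most $b(u)+1\le2^{b(u)}$ such runs. Therefore

$$s(u)\ge 2^{-b(u)}\sum_{v\text{ good child of }u}s(v). \tag{2}$$

Call a leaf *clean* if it and all its ancestors are good. For any leaf w, let $b^*(w)$ be the total number of bad children of its proper ancestors. Iterating (2) gives

$$s(\text{root})\ge\sum_{w\text{ clean}}2^{-b^*(w)}.$$

The path to a uniformly random leaf w passes through a unit v with probability $r_v$, and through the parent of v with probability $Nr_v$. Thus w fails to be clean with probability at most β < 1/4, and the mean of $b^*(w)$ is Nβ < N/4.

By Markov's inequality, $b^*(w)\ge N$ has probability less than 1/4. More than half of the $N^N$ leaves are therefore clean and have $b^*(w)<N$. It follows that

$$k>s(\text{root})>\tfrac12(N/2)^N.$$

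*Step 4: The relative loss.* If $k\le\frac12(N/2)^N$, Step 3 forces β ≥ 1/4. By (1), the loss is at least 1/80. The values $r_v$ in each generation sum to 1, so

$$\mathrm{OPT}\le W\le 2\pi(3.2)(N+1)<25N$$

for large N. The relative loss is at least 1/(2000N). □

**Proof of Proposition 4.** At each *site* (2.01i, 2.01j), with 1 ≤ i, j ≤ N, center a bundle with radii 1 and 1 − δ. Here δ > 0 is small enough for Proposition 2.

Direct the edges of this grid to the right in odd rows, to the left in even rows, and upward in all columns. On each edge, center a connector of radius 0.1 at distance 0.92 from the tail. Different bundles are disjoint, as are different connectors, so the clique number is 3. Also, $W<2\pi(2.2)N^2<14N^2$.

Each site has a test requiring its two disks to be assigned, with the smaller one higher. The arcs of this test are their borders at polar angles between 30° and 60°. For every outgoing edge, the site also has the two tests of Proposition 2. They require the connector to be above the tail bundle and below the head bundle.

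The directed grid is acyclic, so some stacking order meets all requirements. It hides only test arcs, and the arc sets of the tests are disjoint. As in Step 2 above, a solution loses at least 1/20 for each bad site.

Suppose fewer than N/8 sites are bad. One of the first N/8 columns and one of the last N/8 columns contain no bad site. More than 3N/8 of the row pairs (2j − 1, 2j) also contain no bad site.

Climb the chosen left column. At each such row pair, travel to the chosen right column, move up one row, and return. This directed path contains at least $(3N/8)(3N/2)>N^2/2$ sites, all good. The levels of their larger disks increase strictly, so $k>N^2/2$.

If $k\le N^2/2$, the loss is therefore at least N/160. Dividing by $14N^2$ completes the proof. □

## A.3. Decomposition Techniques and Upper Bounds

**Proof of Proposition 5.** Give discarded disks rank 0. The rank of a surviving disk is the largest number of vertices on a directed path ending at it. Take as levels the pairs (rank, color) in lexicographic order, using the coloring of Proposition 1(ii).

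Intersecting disks receive different levels. Consider a visible, unreleased border point of a surviving disk x. Every disk containing this point in its interior is either discarded or an in-neighbor of x. Such a disk has smaller rank than x, so the point remains visible. □

**Proof of Proposition 6.** We process groups of disks recursively, starting with S. Let D be the longer side of the bounding box of the current group. Call a disk of the group *big* if its radius is at least $\eta^2D$.

*Case 1: The diameters of the big disks sum to at least D/4.* Make the big disks a node, with the current box. Discard those other disks of the group that meet a random grid of spacing ηD. The remaining disks of each cell form a new group. All nodes created from these groups become descendants of the new node.

*Case 2: They sum to less than D/4.* Consider the lines perpendicular to the longer side that cross its middle half and miss all big disks. Their positions have measure at least D/4. Choose one uniformly and discard the disks of the group that it meets. The disks on its two sides form new groups. No node is created.

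Let p be the semiperimeter of the current box, so D ≤ p ≤ 2D. In both cases, every new group has semiperimeter at most 7p/8. The procedure therefore terminates, and (i)–(iii) hold by construction.

A disk of radius r is at risk only at steps with $p>r/\eta^2$. At such a step, it is discarded with conditional probability at most

$$\max\left\{\frac{4r}{\eta D},\frac{8r}{D}\right\}\le\frac{8r}{\eta p}.$$

Along any run of the procedure, these bounds sum to at most $8\eta\sum_{j\ge0}(7/8)^j=64\eta$. □

**Proof of Proposition 7.** We use induction on t. The case t = 0 is trivial.

Label each source 0. Label every other vertex with one plus the smallest label of its in-neighbors. Along each arc, the label increases by 0 or 1. This follows by induction in topological order: the in-neighbors of a vertex are pairwise adjacent, so their labels differ by at most 1.

The arcs joining equal labels form a digraph that satisfies the hypothesis with t − 1. Delete the random set given by induction for this digraph. Also delete the vertices whose labels lie in a uniformly random residue class modulo a.

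Each vertex is deleted with probability at most t/a. A remaining path uses fewer than a labels and has at most $a^{t-1}$ vertices with each label. □

**Proof of Proposition 8.** Set η = ε/(130ω) and L = ⌈ω/η⌉. Apply Proposition 6, at expected cost at most 64ηW. By comparing areas, each node has at most $M=\omega/\eta^4$ disks. Intersecting surviving disks lie in the same node or in an ancestor–descendant pair of nodes.

*Step 1: Releasing points.* Mark the nodes whose depth lies in a uniformly random residue class modulo L. For each marked node ν, release all points in its box that lie on borders of disks of its proper ancestors.

We first bound the length that would be released if every node were marked. Sibling boxes are disjoint, so the contributions of parents total at most W.

A disk at least two generations above ν has radius at least $D_\nu$, by Proposition 6(ii). Fewer than 8ω such disks meet the box of ν, by Proposition 1(i). By convexity, each has border length at most $4D_\nu$ in that box. Finally, Proposition 6(iii) gives $\sum_\nu D_\nu\le4W/\pi<2W$.

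The contributions of all nodes thus sum to at most W + 64ωW. Each node is marked with probability 1/L, so the expected cost is at most 65ωW/L ≤ 65ηW.

*Step 2: Paths within blocks.* Cut the forest just above each marked node, and call the resulting trees *blocks*. Each block has at most L generations.

Consider a path of the precedence digraph within a block. Removing the disks of the top node splits it into at most M + 1 pieces, each within the subtree of one child. By induction on the number of generations, the path has at most $(M+1)^L-1$ vertices.

*Step 3: Paths between blocks.* Write B′ → B if block B′ has a disk that belongs to a proper ancestor of the top node of B and meets the box of that top node. This defines an acyclic digraph on the blocks.

By Step 1, no precedence arc leads from a disk to a disk of an ancestor node in another block, because the relevant border points have been released. Every precedence arc between blocks therefore follows an arc of the block digraph.

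By the count in Step 1, each block B has at most 8ω + 1 ≤ 9ω in-neighbors. They are pairwise adjacent. Indeed, let B′ and B″ be two of them, with B′ closer to the root. The disk witnessing B′ → B belongs to a proper ancestor of the top node of B″. It meets the box of that node, since this box contains the top box of B. Hence B′ → B″.

Apply Proposition 7 with t = 9ω and a = ⌈t/η⌉, and discard the disks of the deleted blocks. The expected cost is at most ηW. Every precedence path now has at most

$$a^t(M+1)^L=(\omega/\varepsilon)^{O(\omega^2/\varepsilon)}$$

vertices.

The total expected cost is at most 130ηW ≤ ε OPT, by Proposition 1(iii). Choose an outcome of at most this cost and apply Proposition 5. □

**Proof of Proposition 9.** Set L = ⌈4/ε⌉, λ = 23L, and $R=C\omega^6L^5$, where C is a sufficiently large absolute constant. We discard disks in four steps, each of expected cost at most OPT/L. No points are released.

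*Step 1: Bounding diameters.* For each integer i, take a random grid of spacing $2^i$. Discard a disk of radius r if it meets a grid of spacing at least 8Lr. Summing a geometric series shows that this has probability at most 1/L.

A connected set of surviving disks with largest radius r now lies in a cell of side less than 16Lr. Its union has diameter less than λr.

*Step 2: Disks near two large borders.* Call two disks *twins* if they intersect and their radii differ by a factor less than 2. Discard y if there are two disks that are not twins, both of radius at least $Rr_y$, whose borders pass within $\lambda r_y$ of the center of y.

We bound the cost with a standard estimate for intersecting annuli (cf. Wolff 1997). Fix two disks x and x′ that are not twins, with radii r ≤ r′ and centers at distance d. Consider the disks discarded because of this pair whose radii lie in (ρ/2, ρ], where $\rho=2^{-j}r/R$ and j ≥ 0.

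Every point of these disks is within s = (λ + 1)ρ ≤ r/8 of both borders. Its radial projection q onto ∂x is within 2s of ∂x′. If such a point exists, then d ≥ r′/4. This is clear when x and x′ are disjoint. Otherwise r′ ≥ 2r, and d ≥ r′ − r − 2s ≥ r′/4.

Let θ be the polar angle of q about the center of x, measured from the direction of the center of x′. Then

$$(r'-2s)^2\le r^2+d^2-2rd\cos\theta\le(r'+2s)^2.$$

Thus cos θ lies in an interval of length at most 16s/r, so θ lies in a set of measure $O(\sqrt{s/r})$. The disks under consideration occupy a region of area $O(s\sqrt{rs})$. Their total border length is therefore

$$O\!\left(\omega s\sqrt{rs}/\rho\right)=O\!\left(\omega\lambda^{3/2}\sqrt{r\rho}\right).$$

Summing over j gives $O(\omega\lambda^{3/2}r/\sqrt R)$. For each x, there are O(ω) relevant choices of x′ by Proposition 1(i), because x′ comes within r/4 of x. The total cost is $O(\omega^2\lambda^{3/2}W/\sqrt R)$. For large C, this is at most W/(ωL) ≤ OPT/L.

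*Step 3: Separating scales.* Discard the disks for which $\lfloor\log_R r_x\rfloor$ lies in a uniformly random residue class modulo L. The runs of L − 1 consecutive remaining values divide the survivors into *bands*. Radii in one band differ by a factor at most $R^L$. Radii in different bands differ by a factor greater than R, and we call the band with larger radii *coarser*.

A *cluster* is a connected component of the intersection graph of one band. By Step 1 and an area comparison, it has at most $M=\omega\lambda^2R^{2L}$ disks.

Suppose the borders of two surviving disks from coarser bands meet a cluster K. These disks must be twins, since otherwise Step 2 would have discarded the largest disk of K. Twins lie in the same cluster. Thus all surviving disks from coarser bands whose borders meet K belong to one cluster. If there are any, call that cluster the *parent* of K. This defines a rooted forest.

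*Step 4: Bounding the depth.* Discard the clusters whose depth lies in a uniformly random residue class modulo L. Each remaining tree has fewer than L generations.

It remains to bound the precedence paths. Call two subtrees *siblings* if they are different trees of the remaining forest, or the full subtrees at two children of one cluster.

*Claim. If a disk z of one sibling meets a disk y of another sibling T, and $r_z\ge r_y$, then all disks of T lie in the interior of z.*

No cluster of T in the band of z meets z, because it would then be the cluster of z. A cluster of T in a finer band misses ∂z, because its parent is not the cluster of z. If such a cluster meets z, it lies in the interior of z by connectedness. In particular, this holds for the cluster of y.

Now let K be a cluster of T in the interior of z. Its children meet z and belong to finer bands, so they also lie in the interior of z.

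If K has a parent in T, the border of some disk of that parent meets z. The parent cannot be in a coarser band than z, because it would then be the parent of the cluster of z. It is therefore in a finer band and lies in the interior of z. Since T is a tree, the claim follows.

By the claim, a precedence arc between siblings leads from a disk z to a subtree lying in the interior of z. A path that moves directly through j successive siblings thus yields j nested disks, so j ≤ ω.

Let $p_h$ be the largest number of vertices on a precedence path within a subtree of at most h generations, with $p_0=0$. Removing the top cluster gives

$$p_h\le M+(M+1)\,\omega\,p_{h-1}.$$

Hence $p_h+1\le(\omega(M+1))^h$. Every precedence path has at most

$$\omega\,(\omega(M+1))^L=(\omega/\varepsilon)^{O(1/\varepsilon^2)}$$

vertices. The total expected cost is at most 4 OPT/L ≤ ε OPT, and Proposition 5 completes the proof. □

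## A.4. Tight Rates

**Proof of Proposition 10.** (i) The least N with $\frac12(N/2)^N\ge k$ satisfies N = Θ(log k / log log k). Proposition 3 then gives the lower bound.

For fixed ω, Proposition 8 achieves loss ε with $\exp(O(\varepsilon^{-1}\log(1/\varepsilon)))$ levels. For large k, this is at most k when $\varepsilon=C_\omega\log\log k/\log k$ and $C_\omega$ is large enough.

(ii) For the lower bound, apply Proposition 4 with the least multiple N of 8 such that $N^2/2\ge k$.

For the upper bound, scale the radii into [1, Δ]. Discard the disks that meet a random grid of spacing 4Δ/ε, at expected cost at most ε OPT. Every precedence path stays in one cell, which contains $O(\omega\Delta^2/\varepsilon^2)$ disks. By Proposition 5, $O(\omega^2\Delta^2/\varepsilon^2)$ levels suffice. Hence $\Lambda(k,\omega,\Delta)=O(\omega\Delta/\sqrt k)$. □
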